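# Identifying a Deep Gaussian Process from a Single Sample Path

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep Gaussian processes model a function as a composition of random layers, and the hidden layers are often read as learned representations. Since a function can be factored in many ways, it has been unclear whether any amount of data determines these layers, or even how many there are. We settle this question for the squared-exponential kernel. With probability one, the scalar output on an arbitrarily small open set determines the depth, every width, and every hidden layer up to a rigid motion. No hyperparameter needs to be known, and the layers may be wider or narrower than the input. It follows that the posterior recovers the architecture and the hidden geometry from noisy regression data. We then show that the kernel matters: two-layer Matérn models of different widths can have equivalent laws, so that no amount of data reveals the width.

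## 1 Introduction

A deep Gaussian process (deep GP) composes several independent Gaussian processes, so that each layer warps the input of the next (Damianou and Lawrence, 2013). Existing theory describes how the prior changes with depth and width (Duvenaud et al., 2014; Dunlop et al., 2018; Pleiss and Cunningham, 2021). It also gives rates for estimating the composite function (Finocchio and Schmidt-Hieber, 2023; Osborne and Teckentrup, 2023). Much less is known about the layers themselves. Ustyuzhaninov et al. (2020) point out that many compositions explain a given data set, and call the resulting posterior spread *compositional uncertainty*.

We ask whether this uncertainty survives when the output is known exactly. There is good reason to expect that it does. The output is one function, whereas a hidden layer of width 100 consists of 100 functions, and any invertible map can be inserted between two layers together with its inverse. We prove that, for squared-exponential (SE) kernels, rigid motions of the layers are nevertheless the only ambiguity. This holds for all depths, widths and input dimensions. The closest result we know is that of Anderes and Chatterjee (2009), who recover one smooth invertible warping of the plane from one realization of a rough field.

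We then turn to inference. Different architectures give mutually singular priors, and the posterior concentrates on the true architecture and hidden geometry. An example with Matérn kernels shows that these conclusions do not hold for deep GPs in general. Complete proofs follow the main text.

## 2 Background

We fix notation, define the model, and explain why existing methods do not reach wide hidden layers.

**Notation.** For $u,v\in\mathbb C^m$ we write $u\cdot v=\sum_j u_jv_j$, without conjugation, and $|u|^2=u\cdot\bar u$. Imaginary parts are taken coordinatewise. A *rigid motion* is a Euclidean isometry, possibly reversing orientation. Two probability measures are *equivalent* if they have the same null sets. They are *mutually singular* if some event has probability one under the first and zero under the second. Constants $C$ and $\kappa>0$ may change from line to line.

**Deep Gaussian processes.** The *standard SE process* on $\mathbb R^m$ is the centred GP with kernel $\exp(-|u-v|^2/2)$. An *architecture* consists of a depth $L\ge1$ and widths $d_0,\dots,d_L$, with $d_0=d$ and $d_L=1$. An *SE deep GP* is given by

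$$
h_0(x)=\Lambda x,\qquad h_\ell=f_\ell\circ h_{\ell-1},\qquad f_\ell(u)=M_\ell u+\beta_\ell+A_\ell\, g_\ell(u),\qquad \ell=1,\dots,L. \tag{1}
$$

The coordinates of the maps $g_\ell:\mathbb R^{d_{\ell-1}}\to\mathbb R^{d_\ell}$ are independent standard SE processes. The hyperparameters are invertible real matrices $\Lambda,A_\ell$, arbitrary real matrices $M_\ell$, and real vectors $\beta_\ell$.

This form includes the linear mean functions of Salimbeni and Deisenroth (2017). It also includes arbitrary lengthscales, once each layer is measured in units of the next layer's lengthscales. Vector outputs reduce to (1) by keeping one coordinate.

Almost surely each $f_\ell$ extends to an entire map. We call a tuple $(h_0,f_1,\dots,f_L)$ with $h_0$ linear and invertible and each $f_\ell$ entire and real on real arguments a *network*. Its *output* is $h_L$.

**Recovering a warping.** Warped stationary fields go back to Sampson and Guttorp (1992). Perrin and Meiring (1999) identify a warping from the covariance function, which corresponds to observing infinitely many independent realizations. For a single realization, Guyon and Perrin (2000) and Anderes and Chatterjee (2009) use quadratic variations.

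To leading order, small increments depend on a warping $h$ only through $Dh^{\mathsf T}Dh$. This determines a diffeomorphism of $\mathbb R^d$ up to a rigid motion. For a layer $h:\mathbb R\to\mathbb R^m$, however, it gives only the speed $|h'|$.

## 3 Identifiability of the hidden layers

We first state the main result, and then describe how the layers are recovered one at a time.

**Squared-exponential layers.** The following statement compares networks that may come from different architectures and different hyperparameters.

**Proposition 1.** *For each input dimension $d$ there is a Borel set $\mathcal R$ of networks with two properties.*

1. *Every SE deep GP belongs to $\mathcal R$ almost surely.*
2. *If two networks in $\mathcal R$ have outputs that agree on a nonempty open subset of $\mathbb R^d$, then they have the same architecture. Their layers satisfy $\tilde h_\ell=T_\ell\circ h_\ell$ on $\mathbb R^d$ for rigid motions $T_0,\dots,T_L$.*

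*If every $M_\ell$ is zero or surjective, then almost surely every $h_\ell$ has dense range. In that case $\tilde f_\ell=T_\ell\circ f_\ell\circ T_{\ell-1}^{-1}$ on all of $\mathbb R^{d_{\ell-1}}$.*

**Remark 1.** The remaining ambiguity cannot be removed. The SE process is stationary and isotropic, so inserting a fixed rigid motion and its inverse between two layers gives another model of the form (1) with the same output.

**Removing one layer.** We restrict the input to a line and look for almost sure properties of the restriction. Burt et al. (2020) use such a reduction to separate one-hidden-layer ReLU networks of different widths. On the line through $x_0\ne x_1$ we abbreviate $h_\ell(x_0+z(x_1-x_0))$ to $h_\ell(z)$, and we allow $z$ to be complex.

**Definition 1.** A *curve* is an entire map $a:\mathbb C\to\mathbb C^m$, for some finite $m$, that is real on $\mathbb R$. Curves $a,b$ are *congruent* if $|a(s)-a(t)|=|b(s)-b(t)|$ for all real $s,t$. A curve $a$ is a *source* of a curve $\varphi$ if

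$$
\int_{\mathbb C}\Big|\log\big(1+|\varphi(z)|\big)-|\operatorname{Im}a(z)|^2\Big|\,\frac{dA(z)}{(1+|z|)^3}<\infty, \tag{2}
$$

where $dA$ is area measure.

**Proposition 2.** *Fix an SE deep GP and a line. Almost surely, for each $\ell=1,\dots,L$, the sources of $h_\ell$ are exactly the curves congruent to $h_{\ell-1}$.*

Starting from the output and repeatedly taking a source therefore produces the hidden layers in reverse order. The first affine curve reached is the input. The competing sources range over all curves of all dimensions, and need not come from any prior.

The proof has three parts.

1. The standard deviation of an SE process at a complex point $u$ is $\exp|\operatorname{Im}u|^2$. Hence $h_{\ell-1}$ is a source of $h_\ell$ (Appendix B).
2. No nontrivial linear combination of the coordinates of a random layer solves a linear differential equation whose coefficients grow much more slowly than that layer (Appendix C).
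3. The discrepancy between two sources is a kernel of finite rank, and its factors do solve such an equation. Together with positive definiteness, this forces the discrepancy to vanish (Appendix D).

Several ingredients have precedents. Fefferman (1994) reconstructs finite tanh networks by analytic continuation, using singularities, which our functions do not have. Comparing a log-modulus with a log-variance is standard for Gaussian analytic functions (Hough et al., 2009). The second part is related to the theorem of Steinmetz (1980) on composite solutions of differential equations. The third is a version, tolerating errors, of the rigidity of Calabi (1953), by which $|a'(z)|^2$ determines a holomorphic curve up to a unitary motion.

## 4 Consequences for Bayesian inference

**Comparing priors.** One line segment is enough to tell architectures apart.

**Proposition 3.** *Restrict outputs to any line segment of positive length.*

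1. *SE deep GPs with different architectures have mutually singular output laws.*
2. *If $L\ge2$, the output law is mutually singular with the law of every Gaussian process with continuous paths.*

**Learning the architecture.** Place any prior on the architecture and hyperparameters, and draw a network from the resulting model. Observe $y_i=h_L(x_i)+\epsilon_i$ with independent $\mathcal N(0,\sigma^2)$ noise. The inputs are i.i.d., independent of the network and the noise, and the support of their law contains a nonempty open set.

Let $\theta$ consist of the architecture and the hidden distance functions $(x,x')\mapsto|h_\ell(x)-h_\ell(x')|$ for $\ell<L$. We give these functions the topology of locally uniform convergence.

**Proposition 4.** *Almost surely, the posterior of $\theta$ given $n$ observations converges weakly to the point mass at the true value. In particular, the posterior probability of the true architecture tends to one.*

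**Matérn layers.** With rougher kernels, even the width can remain uncertain forever. Let $h:[0,1]\to\mathbb R^m$ have independent centred coordinates with the Matérn-3/2 kernel $(1+|s-t|)e^{-|s-t|}$. Let $F$ be an independent centred GP on $\mathbb R^m$ with the Matérn-1/2 kernel $e^{-|u-v|}$. Write $P_m$ for the law of $F\circ h$ on $C[0,1]$.

**Proposition 5.** *The measures $P_m$, $m\ge3$, are all equivalent.*

**Remark 2.** No test, even one that sees the whole path on $[0,1]$, distinguishes two of these widths without error. Proposition 3 is thus not an automatic effect of working in infinite dimensions.

**Conclusions.** For SE deep GPs, compositional uncertainty disappears in the limit of infinite data, apart from rigid motions. For Matérn deep GPs it can persist. Our positive results hold for almost every draw from the prior and give no rate. They rely on analytic continuation, which is unstable, so they do not imply that the layers are well determined at practical sample sizes.

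## Appendix A. Analytic definitions and lemmas

### A.1 The SE process at complex arguments

We realize the standard SE process as

$$
g(u)=e^{-u\cdot u/2}\sum_{\alpha\in\mathbb N_0^m}\xi_\alpha\frac{u^\alpha}{\sqrt{\alpha!}},\qquad \xi_\alpha\ \text{i.i.d. }\mathcal N(0,1).
$$

Almost surely $\sum_\alpha2^{-|\alpha|}\xi_\alpha^2<\infty$. By Cauchy–Schwarz, $g$ is then entire and

$$
|g(u)|\le Ce^{2|u|^2}\quad\text{on }\mathbb C^m. \tag{3}
$$

We have $\mathbb E\,g(u)g(v)=e^{-(u-v)\cdot(u-v)/2}$ and $\overline{g(u)}=g(\bar u)$. Taking $v=u$ and $v=\bar u$ gives, with $U=|\operatorname{Im}u|^2$,

$$
\operatorname{Var}\operatorname{Re}g(u)=\tfrac12(e^{2U}+1),\qquad \operatorname{Var}\operatorname{Im}g(u)=\tfrac12(e^{2U}-1). \tag{4}
$$

**Lemma 1.** *Let $E$ be entire, real on $\mathbb R^m$, and bounded by $Ce^{C|u|}$. Put $\psi(u)=e^{-u\cdot u/2}E(u)$. If $S$ is a Borel real-linear space of entire functions and $\psi\notin S$, then $\Pr(g\in S)=0$.*

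*Proof.* The Taylor coefficients $e_\alpha$ of $E$ satisfy

$$\sum_\alpha\alpha!\,e_\alpha^2=\pi^{-m}\int_{\mathbb C^m}|E(u)|^2e^{-|u|^2}\,du<\infty.$$

Adding $t\psi$ to $g$, for real $t$, therefore shifts $(\xi_\alpha)$ by a square-summable sequence. Such shifts preserve null sets, by the Cameron–Martin theorem. If $S$ had positive probability, so would each of the uncountably many disjoint sets $S+t\psi$, which is impossible. ∎

### A.2 Curves

A curve $a(z)=\sum_n a_nz^n$ has real vector coefficients. Consequently

$$
|\operatorname{Im}a(z)|^2=-\tfrac14\,\big(a(z)-a(\bar z)\big)\cdot\big(a(z)-a(\bar z)\big), \tag{5}
$$

$$
\frac1{2\pi}\int_0^{2\pi}|\operatorname{Im}a(\rho e^{it})|^2\,dt=\frac12\sum_{n\ge1}|a_n|^2\rho^{2n}. \tag{6}
$$

**Lemma 2.** *Congruent curves have the same sources, and are sources of the same curves.*

*Proof.* If $a,b$ are congruent, then $(a(z)-a(w))\cdot(a(z)-a(w))$ equals the same expression for $b$ on $\mathbb R^2$, and hence on $\mathbb C^2$. By (5), $|\operatorname{Im}a|=|\operatorname{Im}b|$.

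By polarization, $(a(z)-a(0))\cdot(a(w)-a(0))$ also equals its counterpart for $b$. Taking $w=\bar z$ gives $|a(z)-a(0)|=|b(z)-b(0)|$. Thus $\log(1+|a|)-\log(1+|b|)$ is bounded. Since the weight in (2) is integrable, the lemma follows. ∎

### A.3 Classical results

- **Schottky's theorem.** Suppose a holomorphic function on $|z|<2r$ omits $0$ and $1$ and has modulus at most $R_0$ at the origin. Then it is bounded on $|z|\le r$ by a constant depending only on $R_0$.
- **Jensen's bound.** For $r\ge1$, an entire $W\not\equiv0$ has at most $C_W+\log_2\max_{|z|\le4r}|W|$ zeros in $|z|<2r$.
- **Polynomial inequalities.** Let $P$ have degree at most $N$ on $Q=[-r,r]^2$. Expansion in Legendre polynomials gives $\sup_Q|P|\le(N+1)^4\operatorname{mean}_Q|P|$. By Markov's inequality, each partial derivative of $P$ is bounded on $Q$ by $N^2r^{-1}\sup_Q|P|$.
- **Factorization.** Let $X,Y$ be Borel maps from a standard Borel space to Polish spaces, with $Y$ constant on the fibres of $X$. Then $Y$ is $\sigma(X)$-measurable. Indeed, for Borel $B$, the sets $X(Y^{-1}B)$ and $X(Y^{-1}B^c)$ are disjoint and analytic. Lusin's theorem separates them by a Borel set (Kechris, 1995, Theorem 14.7).

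## Appendix B. Each layer is a source of the next

**Lemma 3.** *On any fixed line, $h_{\ell-1}$ is almost surely a source of $h_\ell$.*

*Proof.* Fix $z$, and put $U_\ell=|\operatorname{Im}h_\ell(z)|^2$ and $Y_\ell=\log(1+|h_\ell(z)|)$. Condition on $h_{\ell-1}$ and write $U=U_{\ell-1}$. The constants below do not depend on $z$ or on $h_{\ell-1}$.

By (4), the real part of the first coordinate of $h_\ell(z)$ is Gaussian with standard deviation at least $\kappa e^U$. Hence $\Pr(Y_\ell<U-t)\le Ce^{-t}$, and

$$
\mathbb E(U_{\ell-1}-Y_\ell)_+\le C. \tag{7}
$$

If $U\ge1$, the imaginary part also has standard deviation at least $\kappa e^U$. Then $\Pr(U_\ell<U)\le C\sqrt U e^{-U}$. As $U^{3/2}e^{-U}$ is bounded,

$$
\mathbb E(U_{\ell-1}-U_\ell)_+\le C. \tag{8}
$$

Next, $\zeta=e^{-U}g_\ell(h_{\ell-1}(z))$ satisfies $\mathbb E|\zeta|^2=d_\ell$. From (1) we get $e^{Y_\ell}\le C(1+|\zeta|)\max(e^{Y_{\ell-1}},e^U)$. Writing $p_\ell=\mathbb E(Y_\ell-U_\ell)_+$, this gives

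$$
\mathbb E(Y_\ell-U_{\ell-1})_+\le p_{\ell-1}+C. \tag{9}
$$

Adding (8) and (9) yields $p_\ell\le p_{\ell-1}+C$. Since $h_0$ is affine, $p_0\le C\log(2+|z|)$. Now (7) and (9) give

$$\mathbb E|Y_\ell-U_{\ell-1}|\le C\log(2+|z|).$$

The integral in (2) therefore has finite expectation. ∎

## Appendix C. Random layers solve no equation with small coefficients

### C.1 Preliminaries

Fix a nonconstant curve $c:\mathbb C\to\mathbb C^m$ and put $\mu(r)=\max_{|z|\le r}|c(z)|$. By Cauchy's estimate, $\mu(r)\ge\kappa r$ for large $r$. We say that $c$ has *finite height* if $\mu(r)\le\exp^{\circ k}(r)$ for some $k$ and all large $r$, where $\exp^{\circ k}$ is the $k$-fold iterate of $\exp$.

**Definition 2.** An entire function $W$ is *$c$-small* if, for some $C$,

$$
\max_{|z|\le r}|W(z)|\le\mu(Cr)^C\qquad\text{for all }r\ge C. \tag{10}
$$

Let $\mathcal L(c)$ be the set of entire $y$ that satisfy some equation

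$$W_py^{(p)}+\dots+W_1y'+W_0y=0$$

with $c$-small coefficients and $W_p\not\equiv0$.

The small functions form a ring that is closed under differentiation. An entire function lies in $\mathcal L(c)$ exactly when it and its derivatives span a finite-dimensional space over the quotient field of this ring. We will use three consequences.

- The set $\mathcal L(c)$ is a complex vector space.
- It contains every small function. In particular it contains the polynomials and the coordinates of $c$.
- If $y'\in\mathcal L(c)$, then $y\in\mathcal L(c)$.

We call a curve $b$ *free over $c$* if $\lambda\cdot b\notin\mathcal L(c)$ for every nonzero complex vector $\lambda$.

These notions are Borel for the topology of locally uniform convergence. To see this, fix integers $p$ and $C$. Require (10) for all coefficients, together with $\max_{|z|\le1}|W_p|\ge1/C$ and $|\lambda|=1$. By Montel's theorem, the pairs $(c,b)$ for which some such $\lambda\cdot b$ solves some such equation form a closed set. Failure of freeness is the union of these sets over $p$ and $C$. The same compactness argument shows that the sum of $\mathcal L(c)$ and a finite-dimensional space is Borel.

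### C.2 Statement and proof

**Lemma 4.** *Let $c$ be a nonconstant curve of finite height. Let $g$ have $n$ independent standard SE coordinates on $\mathbb R^m$, and let $A$ be invertible. Then $Mc+\beta+A(g\circ c)$ is almost surely free over $c$.*

*Proof.* The coordinates of $Mc+\beta$ lie in $\mathcal L(c)$ and $A$ is invertible, so it suffices to treat $g\circ c$.

*Step 1: test functions with zeros of high order.* Define

$$
G(w)=\prod_{k\ge1}\Big(1-\frac{w^2}{k^4}\Big)^k .
$$

This entire function has zeros of order $k$ at $\pm k^2$. Use $\log(1+x)\le4x^{1/4}$ for $k^2\le|w|$, and $\log(1+x)\le x$ for the other factors. This gives $\log|G(w)|\le C(1+|w|)$.

Let $J$ index the nonconstant coordinates of $c$, and relabel so that $1\in J$. For a nonzero complex polynomial $P$, put

$$
\psi_P(u)=e^{-u\cdot u/2}P(u_1)\prod_{j\in J}G(u_j).
$$

*Step 2: $\psi_P\circ c\notin\mathcal L(c)$.* The function $y=\psi_P\circ c$ is not identically zero. Suppose it solves an equation of order $p$ as in Definition 2, so that $p\ge1$. Every zero of $y$ of order at least $p$ is a zero of $W_p$. Otherwise, uniqueness for linear differential equations would give $y\equiv0$.

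If $c_j$ omits both $k^2$ and $-k^2$ on $|z|<2r$, apply Schottky's theorem to $(c_j+k^2)/(2k^2)$. It gives $|c_j|\le C_0k^2$ on $|z|\le r$, where $C_0$ depends only on $c(0)$.

For large $r$, choose $j\in J$ with $\max_{|z|\le r}|c_j|\ge\mu(r)/\sqrt m$. For every integer $k\ge p$ with $C_0k^2<\mu(r)/\sqrt m$, there is then a point of $|z|<2r$ at which $c_j=\pm k^2$. These points are distinct, and each is a zero of $W_p$. Jensen's bound and (10) imply

$$
\mu(r)^{1/2}\le C\log\mu(Cr)\qquad\text{for all large }r,
$$

where we may take $C>1$.

With $\nu=\mu^{1/4}$, this gives $\nu(Cr)\ge e^{\nu(r)}$ for all $r$ beyond some $r_0$ with $\nu(r_0)\ge1$. Hence $\nu(C^ir_0)\ge\exp^{\circ i}(1)$ for every $i$. Finite height gives $\nu(C^ir_0)\le\exp^{\circ k}(C^ir_0)$ for a fixed $k$. Thus $\exp^{\circ(i-k)}(1)\le C^ir_0$ for all large $i$, a contradiction.

*Step 3: the random coordinates.* For $1\le i\le n$, condition on the coordinates $g_1,\dots,g_{i-1}$ of $g$, and set

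$$
S=\big\{\psi:\ \psi\circ c\in\mathcal L(c)+\operatorname{span}_{\mathbb C}(g_1\circ c,\dots,g_{i-1}\circ c)\big\}.
$$

By Step 2, the $i$ functions $\psi_P\circ c$ with $P=1,w,\dots,w^{i-1}$ are linearly independent modulo $\mathcal L(c)$. So one of these $\psi_P$ lies outside $S$. Lemma 1 gives $g_i\notin S$ almost surely. As this holds for every $i$, the curve $g\circ c$ is almost surely free over $c$. ∎

## Appendix D. Sources are unique

### D.1 A deterministic rigidity lemma

**Lemma 5.** *Let $a,b$ be curves, possibly of different dimensions. Put $H=|\operatorname{Im}a|^2-|\operatorname{Im}b|^2$, and assume that $\int|H|(1+|z|)^{-3}dA<\infty$. Then $a$ and $b$ are congruent in each of the following cases:*

1. *$b$ is affine;*
2. *there is a nonconstant curve $c$ such that $|b|\le Ce^{2|c|^2}$ and $b$ is free over $c$.*

*Proof.* For $R\ge1$ we have $\int_{|z|\le R}|H|\,dA\le CR^3$. Hence for each $R\ge1$ there is a radius $\rho\in[R,2R]$ with

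$$
\frac1{2\pi}\int_0^{2\pi}|H(\rho e^{it})|\,dt\le CR. \tag{11}
$$

Write $a_n,b_n$ for the Taylor coefficients of $a,b$. In the first case, (6) and (11) give

$$\sum_{n\ge1}|a_n|^2\rho^{2n}=|b_1|^2\rho^2+O(\rho)$$

along a sequence $\rho\to\infty$. So $a$ is affine and $|a_1|=|b_1|$, as required. We now treat the second case, with $\mu$ defined from $c$.

*Step 1: growth of $a$.* By (6) and (11),

$$\sum_{n\ge1}|a_n|^2R^{2n}\le2\max_{|z|\le2R}|b|^2+CR.$$

Cauchy–Schwarz then bounds $a$ on $|z|\le R/2$. Using the assumed bound on $b$, we obtain

$$
\max_{|z|\le r}\big(|a|+|b|\big)\le\exp\big(\mu(Cr)^C\big)\qquad\text{for large }r.
$$

*Step 2: derivatives of $H$.* By (5), $H(x+iy)$ extends to an entire function of $(x,y)\in\mathbb C^2$. By Step 1, it is bounded by $e^B$ on the polydisc $|x|,|y|\le4r$, where $B=\mu(Cr)^C$.

Let $P$ be its Taylor polynomial of total degree $N=\lceil2B\rceil$. Cauchy's estimate for the homogeneous terms gives $|H-P|\le e^B2^{-N}\le1$ on the polydisc of radius $2r$.

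On the real square $Q=[-r,r]^2$, the mean of $|H|$ is at most $Cr$, so the same holds for $|P|$. The polynomial inequalities bound the derivatives of $P$ of order $k$ on $Q$ by $Cr(N+1)^{4+2k}$. Cauchy's estimate bounds those of $H-P$ by a constant depending on $k$. Thus, for each multi-index $\gamma$, there is a $C$ such that

$$
\max_{|z|\le r}|\partial^\gamma H(z)|\le\mu(Cr)^C\qquad\text{for large }r. \tag{12}
$$

*Step 3: a differential equation.* Consider the kernel

$$K(z,w)=a'(z)\cdot a'(w)-b'(z)\cdot b'(w).$$

By (5), $K(z,\bar z)=2\,\partial_z\partial_{\bar z}H$. The kernel is symmetric, has finite rank, and is real on $\mathbb R^2$. Diagonalizing it gives

$$
K(z,w)=\sum_{i=1}^p\varepsilon_i\,v_i(z)v_i(w),\qquad\varepsilon_i\in\{-1,1\},
$$

where the $v_i$ are linearly independent entire functions that are real on $\mathbb R$. Suppose $p\ge1$, and write $v=(v_1,\dots,v_p)$.

For $0\le j\le p$, let $W_j$ be the determinant of the matrix with rows $v^{(k)}$, $k\in\{0,\dots,p\}\setminus\{j\}$. We have

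$$\partial_z^k\partial_{\bar z}^lK(z,\bar z)=\sum_i\varepsilon_iv_i^{(k)}(z)\overline{v_i^{(l)}(z)}.$$

Multiplicativity of determinants therefore gives

$$
|W_j(z)|^2=\Big|\det\big[\partial_z^k\partial_{\bar z}^lK(z,\bar z)\big]_{k,l\in\{0,\dots,p\}\setminus\{j\}}\Big| .
$$

By (12), every $W_j$ is $c$-small. Moreover $W_p\not\equiv0$, because it is the Wronskian of linearly independent analytic functions. Expanding a determinant with a repeated column shows that

$$\sum_{j=0}^p(-1)^jW_jv_i^{(j)}=0.$$

Hence $v_i\in\mathcal L(c)$ for all $i$.

*Step 4: positivity.* If $\lambda\cdot b'$ lies in the span of the $v_i$, then $\lambda\cdot b\in\mathcal L(c)$, and freeness gives $\lambda=0$. So the coordinates of $(b',v)$ are linearly independent.

Consequently, for each $i$ there is a finite real combination of evaluations at real points that sends $v_i$ to $1$ and all other coordinates of $(b',v)$ to $0$. Apply it in both variables to

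$$
a'(s)\cdot a'(t)=b'(s)\cdot b'(t)+\sum_k\varepsilon_kv_k(s)v_k(t).
$$

The left side becomes a squared norm, and the right side becomes $\varepsilon_i$. Therefore every $\varepsilon_i$ equals $1$.

Now compare coefficients of $z^{n-1}w^{n-1}$ in $K$. We find that $n^2(|a_n|^2-|b_n|^2)$ is the squared norm of the $(n-1)$-th Taylor coefficient of $v$. These numbers are nonnegative and not all zero. By (6), the mean of $H$ on $|z|=\rho$ is at least $\kappa\rho^2$ for all $\rho\ge1$. This contradicts (11).

Thus $p=0$ and $K\equiv0$. Integrating $K$ over $[s,t]^2$ gives $|a(s)-a(t)|^2=|b(s)-b(t)|^2$. ∎

### D.2 Proof of Proposition 2

Call a network *regular* on a line if, on that line and for every $\ell=1,\dots,L$:

- (R1) $|h_\ell|\le C\exp(2|h_{\ell-1}|^2)$ on $\mathbb C$ for some $C$;
- (R2) $h_{\ell-1}$ is a source of $h_\ell$;
- (R3) $h_\ell$ is free over $h_{\ell-1}$.

These are Borel conditions. Since $\mathcal L(h_{\ell-1})$ contains the polynomials, (R3) implies that $h_\ell$ is not affine. It also implies that $h_\ell(\mathbb R)$ lies in no affine hyperplane of $\mathbb R^{d_\ell}$.

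An SE deep GP is almost surely regular on any fixed line. Condition (R1) follows from (3), and shows that every layer has finite height. Condition (R2) is Lemma 3. Condition (R3) follows by induction from Lemma 4, applied conditionally on $h_{\ell-1}$, which is nonconstant and independent of $g_\ell$.

Now let the network be regular, and let $a$ be a source of $h_\ell$. By (R2) and the triangle inequality, $a$ and $b=h_{\ell-1}$ satisfy the integrability hypothesis of Lemma 5. Its first case applies if $\ell=1$. Its second case applies with $c=h_{\ell-2}$ if $\ell\ge2$. So $a$ is congruent to $h_{\ell-1}$. The converse follows from (R2) and Lemma 2. ∎

### D.3 Proof of Proposition 1

**Lemma 6.** *If two networks are regular on a line and their outputs agree on it, then they have the same architecture, and corresponding layers are congruent on that line.*

*Proof.* Assume $L\le\tilde L$. We show by induction that $h_{L-j}$ and $\tilde h_{\tilde L-j}$ are congruent for $0\le j\le L$. The case $j=0$ is the hypothesis.

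Suppose the claim holds for some $j<L$. By (R2) and Lemma 2, $\tilde h_{\tilde L-j-1}$ is a source of $h_{L-j}$. By Section D.2, it is congruent to $h_{L-j-1}$.

The real ranges of congruent curves are related by an affine isometry between their affine hulls. Taking $j=L$ shows that $\tilde h_{\tilde L-L}$ is affine, so $\tilde L=L$ by (R3). For $\ell\ge1$, the dimensions of the affine hulls are the widths, again by (R3). Hence $\tilde d_\ell=d_\ell$. ∎

Let $\mathcal R$ consist of the networks that are regular on the line through $x_0,x_1$ for all distinct $x_0,x_1\in\mathbb Q^d$. This Borel set does not depend on any hyperparameter. It has probability one under every SE deep GP.

Suppose two networks in $\mathcal R$ have outputs that agree on a nonempty open set. By analyticity, the outputs agree everywhere. Lemma 6 gives equal architectures and

$$|h_\ell(x)-h_\ell(x')|=|\tilde h_\ell(x)-\tilde h_\ell(x')|$$

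for all rational $x,x'$, and then for all real $x,x'$ by continuity. An isometry between subsets of $\mathbb R^{d_\ell}$ extends to a rigid motion $T_\ell$. This proves the two numbered statements.

It remains to prove density of the ranges. A composition of continuous maps with dense range has dense range, so we treat one layer at a time.

If $M_\ell=0$, the sequence $f_\ell(ke_1)$, $k\in\mathbb N$, is stationary and Gaussian, with covariances tending to zero. It is therefore ergodic. Its marginal has full support, so the sequence is almost surely dense.

If $M_\ell$ is surjective, let $M^+$ be a right inverse. The suprema of $|g_\ell|$ over real unit cubes are identically distributed and have all moments. By Borel–Cantelli, $g_\ell(u)=o(|u|)$ for real $u\to\infty$. For any real $y$, the map

$$w\mapsto y-\beta_\ell-A_\ell g_\ell(M^+w)$$

then sends a large ball into itself. At a Brouwer fixed point we have $f_\ell(M^+w)=y$, so $f_\ell$ is onto.

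Finally, $\tilde f_\ell\circ T_{\ell-1}$ and $T_\ell\circ f_\ell$ agree on the range of $h_{\ell-1}$. When this range is dense, they agree everywhere. ∎

## Appendix E. Singularity and posterior consistency

### E.1 Proof of Proposition 3

Consider the networks that are regular on the line containing the segment. By Lemma 6 and analyticity, their architecture is determined by the output on the segment. By factorization, it is a Borel function of that output. This proves the first statement.

For the second, let $Q$ be a Gaussian measure on the continuous functions on the segment. The functions with an entire extension form a Borel linear subspace. It has $Q$-measure zero or one by the Gaussian zero–one law (Bogachev, 1998). In the first case we are done.

In the second case, let $\varphi\sim Q$. Each $\varphi(z)$ is Gaussian in $\mathbb C=\mathbb R^2$, since it is an iterated limit of linear combinations of real evaluations. Put $s(z)^2=\mathbb E|\varphi(z)|^2$.

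Any real Gaussian $Z$ with $\mathbb EZ^2>0$ satisfies $\Pr(|Z|\le\varepsilon\sqrt{\mathbb EZ^2})\le C\varepsilon$, for an absolute constant $C$. Apply this to whichever of the real and imaginary parts of $\varphi(z)$ has the larger second moment. For $s(z)>0$ we obtain

$$
\mathbb E\big|\log(1+|\varphi(z)|)-\log(1+s(z))\big|\le\mathbb E\big|\log(|\varphi(z)|/s(z))\big|\le C.
$$

For $s(z)=0$ the left side vanishes. Hence $Q$ gives probability one to the set $E$ of entire $\varphi$ such that $\log(1+|\varphi|)-\log(1+s)$ is integrable against $(1+|z|)^{-3}dA$.

All members of $E$ have the same sources. By Proposition 2, the event $h_L\in E$ therefore forces $|h_{L-1}(1)-h_{L-1}(0)|$ to take one fixed value, up to a null set. By induction on $\ell\ge1$, the vector $h_\ell(1)-h_\ell(0)$ is almost surely a nondegenerate Gaussian given $h_{\ell-1}$. Since $L\ge2$, the event $h_L\in E$ has probability zero. ∎

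### E.2 Proof of Proposition 4

The prior gives $\mathcal R$ probability one. Let $O$ be a nonempty open subset of the support of the inputs. By Proposition 1 and factorization, $\theta$ is almost surely a Borel function of $h_L|_O$.

The infinite data sequence determines $h_L|_O$. At each rational point of $O$, average the $y_i$ whose inputs lie in a small ball around that point, apply the strong law of large numbers, and shrink the ball.

We finish with Doob's consistency argument. Lévy's martingale theorem gives, almost surely,

$$\Pr\big(\theta\in B\mid(x_i,y_i)_{i\le n}\big)\to\mathbf 1\{\theta\in B\}$$

for every $B$ in a countable base of open sets. This is the asserted weak convergence. ∎

## Appendix F. Matérn models of different widths are equivalent

We prove Proposition 5. Throughout, $B$ denotes a standard Brownian motion of the appropriate dimension.

### F.1 The speed of the hidden layer

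The Matérn-3/2 process has the state-space form

$$dh'=-(h+2h')\,dt+2\,dB,\qquad (h(0),h'(0))\sim\mathcal N(0,I_{2m}).$$

The drift is linear. By Girsanov's theorem, the law of $h'$ on $[0,1]$ is equivalent to that of $\xi+2B$, with $\xi\sim\mathcal N(0,I_m)$ independent of $B$. In particular, $h'$ is almost surely $\frac13$-Hölder and nowhere zero.

It follows that the law of $|h'|/2$ is equivalent to that of a Bessel process of dimension $m$ whose initial value has a positive density on $(0,\infty)$. Bessel processes of dimension at least two, started at the same positive point, have equivalent laws on bounded time intervals (Revuz and Yor, 1999, Chapter XI, §1). Hence the null sets of the law of the arclength function

$$\tau(t)=\int_0^t|h'(s)|\,ds$$

do not depend on $m\ge3$.

The curve $h$ is also almost surely injective. By Bulinskaya's lemma, a $C^1$ random field from a planar domain to $\mathbb R^3$ with locally bounded densities almost surely misses the origin (Adler and Taylor, 2007, Lemma 11.2.10). We apply this to three coordinates of $h(s)-h(t)$ on $\{s<t\}$.

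### F.2 The output given the hidden layer

Fix such an $h$, and let $\gamma:[0,S]\to\mathbb R^m$ be its arclength parameterization. Then $\gamma'$ is $\frac13$-Hölder, and

$$\rho(s,t):=|\gamma(s)-\gamma(t)|\ge\kappa|s-t|.$$

The process $Y=F\circ\gamma$ has covariance $R=e^{-\rho}$. We compare it with Brownian motion in the manner of Shepp (1966).

For $s\ne t$, let $e=(\gamma(s)-\gamma(t))/\rho$, and let $\Pi$ be the orthogonal projection onto $e^\perp$. Then

$$
\partial_s\rho=e\cdot\gamma'(s),\qquad\partial_t\partial_s\rho=-\frac{\Pi\gamma'(s)\cdot\Pi\gamma'(t)}{\rho}.
$$

Both $\gamma'(s)$ and $\gamma'(t)$ lie within $C|s-t|^{1/3}$ of $(\gamma(s)-\gamma(t))/(s-t)$, which $\Pi$ annihilates. So, off the diagonal, $K=\partial_t\partial_sR$ is $O(|s-t|^{-1/3})$ and hence square integrable. As $t$ increases through $s$, the derivative $\partial_sR$ jumps from $-1$ to $1$. Integrating twice gives

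$$
\operatorname{Cov}\big(Y(s)-Y(0),\,Y(t)-Y(0)\big)=2\min(s,t)+\int_0^s\!\!\int_0^tK.
$$

In addition, $\operatorname{Var}Y(0)=1$ and $\partial_tR(0,t)$ is bounded.

For $\alpha\in\mathbb R$ and a step function $\phi$, put $Z_{\alpha,\phi}=\alpha Y(0)+2^{-1/2}\int\phi\,dY$. The preceding formulas show that

$$\operatorname{Var}Z_{\alpha,\phi}=\big\langle(I+T)(\alpha,\phi),(\alpha,\phi)\big\rangle$$

for a self-adjoint Hilbert–Schmidt operator $T$ on $\mathbb R\oplus L^2[0,S]$. We extend $Z_{\alpha,\phi}$ to this space by continuity.

For the process $\xi_0+\sqrt2B$, with $\xi_0\sim\mathcal N(0,1)$ independent of $B$, the corresponding operator is $I$. By the Feldman–Hájek theorem, the two laws are equivalent provided $I+T$ is injective (Bogachev, 1998).

Suppose $(I+T)(\alpha,\phi)=0$, so that $Z_{\alpha,\phi}=0$ almost surely. The reproducing kernel space of $F$ is $H^{(m+1)/2}(\mathbb R^m)$, which contains $C_c^\infty(\mathbb R^m)$. For each $\psi\in C_c^\infty(\mathbb R^m)$ there is thus a Gaussian variable $\zeta$ with $\mathbb E\,\zeta F(u)=\psi(u)$ for all $u$. Taking its covariance with $Z_{\alpha,\phi}$ gives

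$$
\alpha\,\psi(\gamma(0))+2^{-1/2}\int_0^S\phi\,(\psi\circ\gamma)'\,ds=0.
$$

Since $\gamma$ is a $C^1$ embedding, every function in $C^1[0,S]$ has the form $\psi\circ\gamma$ with $\psi\in C_c^1(\mathbb R^m)$. By mollification, the identity extends to all such $\psi$. This forces $\alpha=0$ and $\phi=0$.

Given $h$, the law of $F\circ h=Y\circ\tau$ is therefore equivalent to the law $Q_\tau$ of $\xi_0+\sqrt2\,B\circ\tau$. So $P_m(E)=0$ if and only if $Q_\tau(E)=0$ for almost every $\tau$. By Section F.1, this condition does not depend on $m\ge3$. ∎
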